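# A Short Proof of the Regret Bound for Online Market Making with an Order Book

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a market maker who sees a trader's valuation only when no trade takes place. The main theorem of Maran and Restelli (2026) shows that, with independent market prices, regret $\sqrt{48T\log(3T/\delta)}$ plus lower-order terms is achievable with high probability, for every distribution of valuations. We give a short proof of this guarantee, with the same leading constant and a smaller remainder. It uses a multiplicative-weights algorithm and rests on a one-round computation, followed by the Markov and Azuma–Hoeffding inequalities. The regret bound needs no assumption on the price dynamics. The same proof therefore covers mean-reverting and adversarial prices, where it improves the $\mathcal O(\sqrt T\log(T/\delta))$ bound of Vischi, Stradi and Marchesi (2026) to $\mathcal O(\sqrt{T\log(T/\delta)})$.

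## 1. Introduction

A market maker offers to buy an asset at one price, the bid, and to sell it at a higher one, the ask. A narrow spread attracts more traders but earns less on each trade. Cesa-Bianchi et al. (2024) posed the choice of the two quotes as an online learning problem. They showed that regret of order $T^{2/3}$ is unavoidable when valuations are never observed.

Maran and Restelli (2026) added feedback modelled on a limit order book: the valuation is disclosed whenever it falls inside the spread. Their main theorem concerns independent market prices. It bounds the pseudo-regret of an elimination algorithm, OPSR, by

$$\sqrt{48T\log(3T/\delta)}+8\sqrt{T\log(3\log(T)/\delta)}+\sqrt T+2 \tag{1}$$

outside an event of probability at most $2\delta$. Here we have written out the remainder that their proof gives.

Their argument uses time-uniform confidence bounds for the mean price and for the distribution of valuations, two lemmas on the elimination scheme, and a discretization. A further step passes from pseudo-regret to regret. Mean-reverting prices require new concentration inequalities and a second algorithm, and adversarial prices require a third.

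### 1.1 Original contribution

We run one learner for the bid and one for the ask, and sort their draws, as do Cesa-Bianchi et al. (2024) and Vischi et al. (2026). Our contribution is the estimator and the analysis it permits.

Each learner guesses that every price lies on the same side of the valuation as the *other* learner's draw. The guess is wrong on some interval, and the valuation is disclosed exactly when the learner's own draw lands in that interval. Thus **the weight on the mistaken prices equals the probability of discovering the mistake**. These two quantities cancel in the second moment of the estimator. This has three consequences.

1. **Independent prices.** We obtain (1), with a smaller remainder, for both regret and pseudo-regret (Theorem 2). The proof has no confidence intervals, elimination or grid.
2. **Mean-reverting prices.** The same regret bound holds, with no concentration inequality for the prices.
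3. **Adversarial prices.** The same regret bound holds with high probability against an adaptive adversary.

The complete proof is Appendix A. Our algorithm is randomized and differs from OPSR. For readers who want the statement about OPSR itself, Appendix B proves it by a condensed form of the original argument. Nothing else depends on that appendix.

## 2. Setting

In round $t=1,\dots,T$ the maker posts quotes $0\le B_t<A_t\le1$ to a taker with valuation $V_t$. The market price of the round is $M_t$. There are three outcomes.

- **Purchase.** If $V_t\le B_t$, the maker earns $M_t-B_t$.
- **No trade.** If $B_t<V_t<A_t$, the maker earns nothing.
- **Sale.** If $V_t\ge A_t$, the maker earns $A_t-M_t$.

Let $\mathcal F_t$ be the full history of the first $t$ rounds.

**Assumption 1 (Bounded prices).** $V_t,M_t\in[0,1]$.

**Assumption 2 (Stochastic valuations).** Given $\mathcal F_{t-1}$ and $M_t$, the valuation $V_t$ has a fixed unknown c.d.f. $F$. We write $S=1-F$.

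**Assumption 3 (Order book feedback).** After the round the maker observes $M_t$ and which outcome occurred. If there was no trade, it also observes $V_t$.

This is the model of Maran and Restelli, with the independence of $V_t$ and $M_t$ that underlies their regret formula made explicit. The function $F$ is arbitrary and may have atoms. As usual, the maker's fresh randomness in round $t$ is independent of $(\mathcal F_{t-1},M_t,V_t)$.

Following them, we define

$$J_t(b,a)=(M_t-b)F(b)+(a-M_t)S(a),\qquad R_T=\sup_{b,a\in[0,1]}\sum_{t=1}^T\big(J_t(b,a)-J_t(B_t,A_t)\big).$$

We index the bid side by $s=0$ and the ask side by $s=1$, and put $f_t^s(x)=(M_t-x)(F(x)-s)$. Then

$$J_t(b,a)=f^0_t(b)+f^1_t(a)=f^0_t(b)+f^0_t(a)+a-M_t. \tag{2}$$

The last expression shows that sorting a pair into increasing order never decreases $J_t$. Also $J_t(0,1)\ge0$. Finally $|J_t|\le1$, because $f_t^0\in[M_t-1,M_t]$ and $f_t^1\in[-M_t,1-M_t]$.

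## 3. Stochastic Independent Market Prices

**Assumption 4 (Independent prices).** Each $M_t$ is independent of $\mathcal F_{t-1}$ and has the same unknown mean $\mu$.

Let $J$ be $J_t$ with $\mu$ in place of $M_t$. The pseudo-regret is

$$\mathcal R_T=T\sup_{b,a\in[0,1]}J(b,a)-\sum_{t=1}^TJ(B_t,A_t).$$

Since $M_t$ is always observed, the only thing we need to estimate is the step function $\chi_t(x)=\mathbf 1(V_t\le x)$, whose mean is $F(x)$.

### 3.1 Algorithm

Each side $s$ keeps a weight function $w_t^s$ on $(0,1)$. We write $W_t^s=\int_0^1w_t^s(x)\,dx$, and let $p_t^s$ be the distribution with density $w^s_t/W^s_t$.

> **Algorithm 1: Sample, Sort, Correct (SSC)**
>
> **Data:** $\eta\in(0,1/5]$. Set $w_1^0=w_1^1\equiv1$. For $t=1,\dots,T$:
>
> 1. Draw $X_t^0\sim p_t^0$ and $X_t^1\sim p_t^1$ independently.
> 2. Independently, with probability $\eta$, post $(0,1)$; call this a *probe*. Otherwise post the two draws in increasing order.
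> 3. Set $Z_t=1$ if the round was a probe or had no trade, and $Z_t=0$ otherwise.
> 4. For each side $s$, let $Y=X_t^{1-s}$ be the other side's draw, and set
>
> $$D_t^s=\{x\in(0,1):\chi_t(x)\ne\chi_t(Y)\},\qquad \pi_t^s=\eta+(1-\eta)\,p_t^s(D_t^s),$$
>
> $$\widehat\chi_t^s(x)=\chi_t(Y)+\frac{Z_t}{\pi_t^s}\big(\chi_t(x)-\chi_t(Y)\big),$$
>
> $$\widehat f_t^s(x)=(M_t-x)\big(\widehat\chi_t^s(x)-s\big),\qquad w_{t+1}^s(x)=\frac{w_t^s(x)}{1-\eta\widehat f_t^s(x)}.$$

The draws have densities, so almost surely they differ from each other and from $V_t$. The update then uses only the available feedback:

- If $Z_t=0$, then $\widehat\chi_t^s$ is the constant $\chi_t(Y)$, which is $1$ after a purchase and $0$ after a sale. Neither $D_t^s$ nor $\pi_t^s$ is needed.
- If $Z_t=1$, the maker knows $V_t$. Either it was disclosed, or a probe ended in a purchase ($V_t=0$) or a sale ($V_t=1$).

The next proposition contains everything we use about the feedback. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1},M_t]$ and $\bar f_t^s=\int f_t^s\,dp_t^s$.

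**Proposition 1.** *Under Assumptions 1–3, each $w_t^s$ is positive and bounded, and for all $x\in(0,1)$,*

$$\mathbb E_t\big[\widehat f_t^s(x)\big]=f_t^s(x),\qquad \mathbb E_t\big[W_{t+1}^s/W_t^s\big]\le1+\eta\bar f_t^s+\tfrac52\eta^2 .$$

We divide by $1-\eta\widehat f_t^s$ so that the reciprocal weight $1/w^s_{t+1}$ is affine in the estimate. Unbiasedness alone then keeps the weight of a good price from becoming too small, and no variance bound for individual prices is needed.

**Theorem 2.** *Let $\delta\in(0,1)$, $L=\log(3\sqrt T/\delta)$ and $\eta=\min\{1/5,\sqrt{2L/(3T)}\}$. Under Assumptions 1–3, with probability at least $1-\delta$, SSC satisfies*

$$R_T\le\sqrt{48T\log(3T/\delta)}+7\sqrt{T\log(3/\delta)}. \tag{3}$$

*If Assumption 4 also holds, the same statement is true of $\mathcal R_T$.*

The right side of (3) is smaller than (1) for every $T\ge3$ and every $\delta$.

**Computational complexity.** Continuous weights are a convenience. One may instead give side $s$ the $K=\lceil\sqrt T\rceil$ points $(i+\theta^s)/K$, $0\le i<K$, where $\theta^0,\theta^1$ are independent and uniform on $(0,1)$. Almost surely these two sets are disjoint and contain no atom of $F$. Each meets every closed subinterval of $[0,1]$ of length $T^{-1/2}$. The proof therefore applies with averages over these points in place of integrals, and with $L=\log(3K/\delta)$ in the bound (6) below. A round then costs $\mathcal O(\sqrt T)$ operations, as it does for OPSR.

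## 4. Correlated and Adversarial Market Prices

The bound (3) does not use Assumption 4, so the other two regimes need no further argument.

**Corollary 3.** *Under Assumptions 1–3, let each $M_t$ depend on the past in any way. With probability at least $1-\delta$, SSC has $R_T\le14\sqrt{T\log(3T/\delta)}$. For $T\ge2$ and $\delta=1/T$, it has $\mathbb E[R_T]\le14\sqrt{T\log(3T^2)}+2$.*

The first claim follows from $\sqrt{48}<7$, and the second from $R_T\le2T$.

Under local and global mean reversion, the regret bounds of Maran and Restelli have leading terms $\sqrt{2007\,T\log(6T/\delta)}$ and $\sqrt{20783\,T\log(6T/\delta)}$. Corollary 3 replaces both constants by $196$ and has no dependence on the autoregressive parameters. It also improves their $\widetilde{\mathcal O}(T^{2/3})$ bound on the expected regret for oblivious prices. We neither use nor reprove their concentration inequalities for mean-reverting processes.

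## 5. Related Work

Besides Maran and Restelli (2026), the closest work is Vischi et al. (2026), who first obtained $\widetilde{\mathcal O}(\sqrt T)$ regret for adversarial prices under this feedback. They sort independent draws from two exponential-weights learners, and SSC samples in the same way. The split into two learners, and the fact that sorting can only help, are due to Cesa-Bianchi et al. (2024).

Vischi et al. work on two offset grids and weight each price by the probability that this price lies in the spread. Their analysis uses implicit exploration (Neu, 2015) and a lemma bounding a sum of probability ratios by a logarithm. The resulting bound, $\mathcal O(\sqrt T\log(T/\delta))$, does not imply (1). SSC has a single importance weight per side and round, so that sum never arises.

| Price dynamics | Independent | Mean-reverting | Adversarial |
|---|---|---|---|
| Maran and Restelli (2026), three algorithms | $\sqrt{T\log T}$ | $\sqrt{T\log T}$ | $T^{2/3}(\log T)^{1/3}$ † |
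| Vischi et al. (2026) ‡ | $\sqrt T\log T$ | $\sqrt T\log T$ | $\sqrt T\log T$ |
| This paper | $\sqrt{T\log T}$ | $\sqrt{T\log T}$ | $\sqrt{T\log T}$ |

*Table 1: Order of the stated regret bounds with order book feedback, for fixed $\delta$. † In expectation, for oblivious prices. ‡ Assumes that $F$ has no atom at zero.*

Several other ingredients have precedents.

- Weighting by the probability of an auction's outcome appears in Weed et al. (2016) and Feng et al. (2018).
- A guess plus a weighted correction is the doubly robust form of estimator (Dudík et al., 2011).
- Occasional play of a fully revealing price is used by Cesa-Bianchi et al. (2017).
- Our update is exponential weighting of $-\eta^{-1}\log(1-\eta\widehat f)$, a transformation that Audibert and Bubeck (2010) used for high-probability bandit bounds.
- Lemma 4 is the one-sided continuity familiar from posted pricing (Kleinberg and Leighton, 2003).

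The one-sided version of the feedback arises in first-price auctions and was studied by Han et al. (2020).

## 6. Conclusions

When the two quotes are drawn independently, the order book exposes a wrong guess with probability equal to the weight of the prices it affects. This fact gives the main guarantee of Maran and Restelli, including its constant, and shows that the regret bound holds whatever the price dynamics.

**Future works.** The remaining factor $\sqrt{\log T}$ comes from comparing the weights with an interval of length $T^{-1/2}$. We do not know whether it is necessary for adversarial prices.

## References

- J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR* 11:2785–2836, 2010.
- N. Cesa-Bianchi, T. Cesari, R. Colomboni, L. Foscari and V. Pathak. Market making without regret. arXiv:2411.13993, 2024.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
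- M. Dudík, J. Langford and L. Li. Doubly robust policy evaluation and learning. *ICML*, 2011.
- Z. Feng, C. Podimata and V. Syrgkanis. Learning to bid without knowing your value. *EC*, 2018.
- Y. Han, Z. Zhou and T. Weissman. Optimal no-regret learning in repeated first-price auctions. arXiv:2003.09795, 2020.
- R. Kleinberg and T. Leighton. The value of knowing a demand curve: bounds on regret for online posted-price auctions. *FOCS*, 2003.
- D. Maran and M. Restelli. Online market making and the value of observing the order book. *COLT*, 2026. arXiv:2605.19584.
- G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- M. E. Vischi, F. E. Stradi and A. Marchesi. Optimal regret for online market making with limit order book. arXiv:2610.09691, 2026.
- J. Weed, V. Perchet and P. Rigollet. Online learning in repeated auctions. *COLT*, 2016.

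## Appendix A. Proofs from Section 3

We use the Azuma–Hoeffding inequality in the following form. If $\xi_t\in[-1,1]$ is adapted to a filtration $(\mathcal G_t)$, then with probability at least $1-\delta'$,

$$\sum_{t=1}^T\big(\mathbb E[\xi_t\mid\mathcal G_{t-1}]-\xi_t\big)\le\sqrt{2T\log(1/\delta')}.$$

**Proof of Proposition 1.** Fix $s$ and $t$, and drop these indices where possible. If $Z=1$ and $x\in D$, then $\widehat\chi(x)\in\{1/\pi,\,1-1/\pi\}$, so $|\widehat f(x)|\le1/\pi$. Otherwise $\widehat\chi(x)\in\{0,1\}$, so $|\widehat f(x)|\le1$.

Assume inductively that $w_t$ is positive and bounded. If $D$ is nonempty, it is an interval of positive length, and so $\pi>\eta$. Hence $\sup_x\eta|\widehat f(x)|<1$, and $w_{t+1}$ is positive and bounded too.

Now condition on $\mathcal F_{t-1}$, $M_t$, $V_t$ and $Y$, which fixes $D$ and $\pi$. Almost surely, $Z=1$ exactly when the round is a probe or $X_t^s\in D$. This has probability $\pi$, so $Z/\pi$ has mean $1$ and $\widehat\chi(x)$ has mean $\chi_t(x)$. Averaging over $V_t$ and $Y$ gives the first formula.

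For the second, the identity $\frac1{1-z}=1+z+\frac{z^2}{1-z}$ gives

$$\frac{W_{t+1}}{W_t}=1+\eta\int\widehat f\,dp+\eta^2\int\frac{\widehat f^{\,2}}{1-\eta\widehat f}\,dp .$$

By the two bounds on $|\widehat f|$, and since $\pi-\eta=(1-\eta)p(D)$, the last integral is at most

$$\frac1{1-\eta}+\frac{Z\,p(D)}{\pi(\pi-\eta)}\le\frac{1+Z/\pi}{1-\eta},$$

where the second summand is omitted if $D$ is empty. The right side has mean $2/(1-\eta)\le5/2$. ∎

**Proof of Theorem 2.** Suppose first that $\eta=\sqrt{2L/(3T)}\le1/5$. Since $L>1$, this forces $T\ge4$.

*One side.* Fix $s$, drop it from the notation, and let $\rho(x)=\sum_t(f_t(x)-\bar f_t)$. Define

$$P(x)=\frac{e^{\eta\sum_tf_t(x)}}{w_{T+1}(x)},\qquad Q(x)=w_{T+1}(x)\,e^{-\eta\sum_t\bar f_t-\frac52\eta^2T}.$$

Since $w_1\equiv1$,

$$P(x)=\prod_{t=1}^T\big(1-\eta\widehat f_t(x)\big)e^{\eta f_t(x)},\qquad\int_0^1Q(x)\,dx=\prod_{t=1}^T\frac{W_{t+1}}{W_t}\,e^{-\eta\bar f_t-\frac52\eta^2}.$$

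In both products the $t$-th factor is positive and $\mathcal F_t$-measurable. By Proposition 1 and $1+z\le e^z$, its $\mathbb E_t$-mean is at most $1$. So both products have expectation at most $1$. The weights cancel in $\sqrt{PQ}\le(P+Q)/2$, which gives

$$\mathbb E\int_0^1\exp\Big(\frac\eta2\Big(\rho(x)-\frac52\eta T\Big)\Big)dx\le1 .$$

By Markov's inequality, the integral is at most $3/\delta$ with probability at least $1-\delta/3$.

Now $\sum_tf_t(x)=T(m-x)(F(x)-s)$, where $m$ is the average of the $M_t$. Apply Lemma 4 below with $\varepsilon=T^{-1/2}$. For every $x_0\in[0,1]$, it gives an interval of length $T^{-1/2}$ on which $\rho\ge\rho(x_0)-\sqrt T$. Restricting the integral to that interval and taking logarithms yields

$$\sup_{x_0\in[0,1]}\rho(x_0)\le\frac{2L}\eta+\frac52\eta T+\sqrt T. \tag{4}$$

*Both sides.* Sorting does not decrease $J_t$, a probe has $J_t\ge0$, and $\bar f^0_t+\bar f^1_t\le1$. Therefore

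$$\mathbb E_t[J_t(B_t,A_t)]\ge(1-\eta)(\bar f_t^0+\bar f_t^1)\ge\bar f_t^0+\bar f_t^1-\eta .$$

By Azuma–Hoeffding, with probability at least $1-\delta/3$,

$$\sum_{t=1}^T\big(\bar f_t^0+\bar f_t^1-J_t(B_t,A_t)\big)\le\eta T+\sqrt{2T\ell},\qquad\ell:=\log(3/\delta). \tag{5}$$

By (2), $R_T$ is the sum of the left sides of (4), for $s=0$ and $s=1$, and of (5). Our choice of $\eta$ gives $4L/\eta+6\eta T=\sqrt{96TL}$. So with probability at least $1-\delta$,

$$R_T\le\sqrt{96TL}+2\sqrt T+\sqrt{2T\ell}. \tag{6}$$

If instead $\sqrt{2L/(3T)}>1/5$, then $\sqrt{96TL}>12T/5>R_T$, and (6) holds trivially.

To get (3), write $2L=u+\ell$ with $u=\log(3T/\delta)\ge\ell>1$. Then use $\sqrt{u+\ell}\le\sqrt u+\frac12\sqrt\ell$ and $\sqrt{12}+2+\sqrt2<7$.

*Pseudo-regret.* Both right sides in Proposition 1 are affine in $M_t$, with $\mathcal F_{t-1}$-measurable coefficients. Under Assumption 4 we may average over $M_t$. The proposition then holds with $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$ and $f_t^s(x)=(\mu-x)(F(x)-s)$. With these definitions $J_t$ becomes $J$ and $m$ becomes $\mu$, and the argument above bounds $\mathcal R_T$. ∎

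**Lemma 4.** *Let $m,x_0\in[0,1]$, $s\in\{0,1\}$, $\varepsilon\in(0,1/2]$ and $f(x)=(m-x)(F(x)-s)$. Then $f\ge f(x_0)-\varepsilon$ on some closed subinterval of $[0,1]$ of length $\varepsilon$.*

**Proof.** Let $s=0$. We may assume $x_0\le m$, since otherwise $f(x_0)\le0\le f(0)$ and we can replace $x_0$ by $0$. If $x_0\le1-\varepsilon$, then on $[x_0,x_0+\varepsilon]$,

$$f(x)=(m-x_0)F(x)-(x-x_0)F(x)\ge f(x_0)-\varepsilon.$$

If $x_0>1-\varepsilon$, then $f(x_0)\le\varepsilon$, and $f\ge0$ on $[0,\varepsilon]$ because $m\ge\varepsilon$.

We used only that $F$ is nondecreasing with values in $[0,1]$. The case $s=1$ follows on replacing $x$, $m$ and $F$ by $1-x$, $1-m$ and $S(1-\cdot)$. ∎

## Appendix B. The bound for OPSR

This appendix proves the theorem of Maran and Restelli in its algorithm-specific form. The argument is theirs, with their two lemmas merged into one induction.

Let $K=\lceil\sqrt T\rceil$ and $\mathcal A=\{0,1/K,\dots,1\}$. Let $\mathcal A_t=\mathcal A\cap[B_t,A_t]$, starting from $(B_1,A_1)=(0,1)$. Let $\widehat\mu_t$ and $\widehat F_t$ be the empirical mean price and the empirical c.d.f. after $t$ rounds. Given radii $\phi_t,\psi_t\ge0$, put

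$$m_t=\max\Big\{0,\max_{\tau\le t}(\widehat\mu_\tau-\phi_\tau)\Big\},\quad F_t^{\rm low}=\max\Big\{0,\max_{\tau\le t}(\widehat F_\tau-\psi_\tau)\Big\},\quad F_t^{\rm up}=\min\Big\{1,\min_{\tau\le t}(\widehat F_\tau+\psi_\tau)\Big\},$$

with $m_0=0$. Define $\Theta(x)=(m_t-x)F_t^{\rm up}(x)$ and $\Gamma(x)=(m_t-x)F_t^{\rm low}(x)$. OPSR takes $B_{t+1}$ to be the least $x\in\mathcal A_t$ with $\Theta(x)\ge\max_{\mathcal A_t}\Gamma$. The ask is updated by the mirror-image rule.

**Theorem 5 (Maran and Restelli).** *Suppose that for all $t$ we have $|\widehat\mu_t-\mu|\le\phi_t$, and $|\widehat F_t-F|\le\psi_t$ on $\mathcal A_t$. Then OPSR has*

$$\mathcal R_T\le\sqrt T+1+4\sum_{t=1}^{T-1}(\psi_t+\phi_t).$$

Their radii $\psi_t=\sqrt{3\log(3T/\delta)/(4t)}$ and $\phi_t=\sqrt{\log(3\log(T)/\delta)/t}$ give (1), since $\sum_{t<T}t^{-1/2}\le2\sqrt T$.

**Proof.** The sets $\mathcal A_t$ are nested. So on $\mathcal A_t$,

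$$F-2\psi_t\le F_t^{\rm low}\le F\le F_t^{\rm up}\le F+2\psi_t,\qquad\mu-2\phi_t\le m_t\le\mu.$$

Let $f(x)=(\mu-x)F(x)$. Choose a maximizer $(b^\star,a^\star)$ of $J$ on $\mathcal A^2$ with $b^\star\le\mu\le a^\star$. This is possible because a bid above $\mu$ is no better than $0$, and an ask below $\mu$ is no better than $1$.

We show by induction that $B_t\le\min\{b^\star,m_{t-1}\}$, together with the mirror statement for $A_t$. These hold for $t=1$, and together they give $b^\star,a^\star\in\mathcal A_t$. Since $B_t\le m_t$, the maximum of $\Gamma$ is attained at some $y\le m_t$. Then $\Theta(y)\ge\Gamma(y)$, so $B_{t+1}\le y\le m_t$. If $b^\star<B_{t+1}$, then

$$(m_t-b^\star)F(b^\star)\le\Theta(b^\star)<\Gamma(y)\le(m_t-y)F(y).$$

Adding $(\mu-m_t)F(b^\star)\le(\mu-m_t)F(y)$ gives $f(b^\star)<f(y)$, a contradiction. This completes the induction.

Since $b^\star\in\mathcal A_t$ and $b^\star,B_{t+1}\in[0,\mu]$,

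$$f(b^\star)-2\phi_t-2\mu\psi_t\le\Gamma(b^\star)\le\Theta(B_{t+1})\le f(B_{t+1})+2\mu\psi_t.$$

The ask satisfies the same bound with $1-\mu$ in place of $\mu$. So round $t+1$ loses at most $4\phi_t+4\psi_t$ against $(b^\star,a^\star)$. Round $1$ loses at most $1$.

It remains to show that $J(b,a)\le J(b^\star,a^\star)+1/K$ whenever $b\le\mu\le a$. If $[b,a]$ contains grid points, let $b'\le a'$ be the extreme ones. Then $J(b,a)-J(b',a')\le(F(b')+S(a'))/K\le1/K$. If it contains none, then $J(b,a)\le a-b\le1/K$, while $J(b^\star,a^\star)\ge0$. The grid therefore costs at most $T/K\le\sqrt T$. ∎
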